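# A Scalar Proof of the Approximation Bounds for Common Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Common Component Analysis (CCA) compresses several covariance matrices onto one low-dimensional subspace. The main theorem of Wang, Banerjee, and Boley bounds its objective from both sides by that of a one-sided problem, and yields an approximation guarantee for a spectral initialization. In this paper, we reduce the theorem to the fact that a mean of squares is at least the square of the mean. The proof needs no matrix square roots, auxiliary block matrices, or trace inequalities. We also give short proofs of the condition for global optimality, including a correction for tied eigenvalues, and of the monotonicity of the two CCA algorithms.

## 1 Introduction

Covariance matrices often come in families, with one matrix for each time period or population. Principal Component Analysis (PCA) reduces the dimension of a single such matrix by an eigenvalue decomposition (EVD). *Common Component Analysis* (CCA), introduced by Wang, Banerjee, and Boley [6], looks for one subspace that serves the whole family.

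The CCA objective $f$ can have several local maxima, whereas a one-sided variant $f_1$ is maximized by one EVD. The main theorem of [6], Theorem 1 there, states that $f_1^2/M_T\le f\le f_1$, where $M_T$ is the total energy of the family. The approximation guarantee and the rule for choosing the dimension both follow from it. The original proof forms two block matrices, one with blocks $\mathbf X_t^{1/2}\mathbf U\mathbf U^\top\mathbf X_t^{1/2}$, verifies three trace identities, and applies the matrix Cauchy–Schwarz inequality.

In this paper, we show that this construction can be omitted. Let $\theta$ be the angle between an eigenvector and the subspace, and weight each eigenvector by its squared eigenvalue. Then $f_1/M_T$ is the mean of $\cos^2\theta$, while $f/M_T$ is at least the mean of $\cos^4\theta$. The lower bound follows at once.

Section 2 sets up the problem. Section 3 proves the theorem, derives its consequences, and discusses earlier work. Section 4 treats the iterative algorithms, and Section 5 concludes. The proof of the main theorem depends on no other result of this paper or of [6].

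**Notation:** Bold capitals are matrices and bold lowercase letters are vectors. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathbb I_r$ for the $r\times r$ identity. A matrix $\mathbf U\in\mathbb R^{n\times r}$ is *orthonormal* if $\mathbf U^\top\mathbf U=\mathbb I_r$.

## 2 Problem Formulation

Let $\mathbf X_1,\dots,\mathbf X_T\in\mathbb R^{n\times n}$ be symmetric positive semi-definite matrices, not all zero. CCA minimizes $\sum_t\|\mathbf X_t-\mathbf U\mathbf Y_t\mathbf U^\top\|^2$ over orthonormal $\mathbf U\in\mathbb R^{n\times r}$ and $\mathbf Y_t\in\mathbb R^{r\times r}$. Define

$$
f(\mathbf U)=\sum_t\|\mathbf U^\top\mathbf X_t\mathbf U\|^2,\qquad
f_1(\mathbf U)=\sum_t\|\mathbf U^\top\mathbf X_t\|^2,\qquad
M_T=\sum_t\|\mathbf X_t\|^2 . \tag{1}
$$

Both functions depend only on the column span of $\mathbf U$. We denote their maxima by $f^{\max}$ and $f_1^{\max}$. Completing the square gives

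$$
\sum_t\|\mathbf X_t-\mathbf U\mathbf Y_t\mathbf U^\top\|^2=M_T-f(\mathbf U)+\sum_t\|\mathbf Y_t-\mathbf U^\top\mathbf X_t\mathbf U\|^2 .
$$

Thus CCA amounts to maximizing $f$, and its approximate relative error is $ARE(\mathbf U)=1-f(\mathbf U)/M_T$.

In [6], the objectives are written using $M(\mathbf U)=\sum_t\mathbf X_t\mathbf U\mathbf U^\top\mathbf X_t$. Since

$$
\operatorname{Tr}(\mathbf V^\top M(\mathbf U)\mathbf V)=\sum_t\|\mathbf U^\top\mathbf X_t\mathbf V\|^2, \tag{2}
$$

we have $f(\mathbf U)=\operatorname{Tr}(\mathbf U^\top M(\mathbf U)\mathbf U)$ and $f_1(\mathbf U)=\operatorname{Tr}(\mathbf U^\top M(\mathbb I_n)\mathbf U)=\operatorname{Tr}M(\mathbf U)$.

For the consequences of the theorem, we use the principle behind PCA [4]. If $\mathbf A$ is symmetric, then $\operatorname{Tr}(\mathbf U^\top\mathbf A\mathbf U)$ is maximized over orthonormal $\mathbf U$ by $r$ leading eigenvectors. The maximizing span is unique if the $r$-th largest eigenvalue exceeds the next one. Let $\mathbf U_0$ consist of $r$ orthonormal leading eigenvectors of $M(\mathbb I_n)$, so that $f_1(\mathbf U_0)=f_1^{\max}$, and put $p_1=f_1^{\max}/M_T$.

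## 3 Analysis of Common Component Analysis

We first prove the bounds, and then turn to the approximation error and to global optimality.

### 3.1 Lower and Upper Bounds

**Theorem 1** *For every orthonormal $\mathbf U$,*

$$
\frac{f_1^2(\mathbf U)}{M_T}\le f(\mathbf U)\le f_1(\mathbf U).
$$

*Proof:* Right multiplication by $\mathbf U$ does not lengthen any row of $\mathbf U^\top\mathbf X_t$, which gives the upper bound.

Let $\mathbf X_t=\sum_i\lambda_{ti}\mathbf v_{ti}\mathbf v_{ti}^\top$ be an EVD, and put $\mathbf w_{ti}=\mathbf U^\top\mathbf v_{ti}$. Then $M_T=\sum_{t,i}\lambda_{ti}^2$. The matrix $\mathbf U^\top\mathbf X_t$ sends the orthonormal basis $(\mathbf v_{ti})_i$ to $(\lambda_{ti}\mathbf w_{ti})_i$, so $f_1(\mathbf U)=\sum_{t,i}\lambda_{ti}^2\|\mathbf w_{ti}\|^2$. Finally, $\mathbf U^\top\mathbf X_t\mathbf U=\sum_i\lambda_{ti}\mathbf w_{ti}\mathbf w_{ti}^\top$, so

$$
f(\mathbf U)=\sum_{t,i,j}\lambda_{ti}\lambda_{tj}(\mathbf w_{ti}^\top\mathbf w_{tj})^2
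\overset{(a)}{\ge}\sum_{t,i}\lambda_{ti}^2\|\mathbf w_{ti}\|^4
\overset{(b)}{\ge}\frac{f_1^2(\mathbf U)}{M_T},
$$

where (a) discards the nonnegative terms with $i\ne j$, and the two sides of (b) differ by $\sum_{t,i}\lambda_{ti}^2\big(\|\mathbf w_{ti}\|^2-f_1(\mathbf U)/M_T\big)^2$. ■

The equality case can be read off from (a) and (b). The lower bound is attained exactly when the vectors $\mathbf w_{ti}$ with $\lambda_{ti}>0$ all have the same length and, for each $t$, are mutually orthogonal.

### 3.2 Approximate Relative Error and Rank

From now on, $\mathbf U_0^*$ denotes any orthonormal $n\times r$ matrix with $f(\mathbf U_0^*)\ge f(\mathbf U_0)$. By Section 4, this covers every iterate of either algorithm of [6] started at $\mathbf U_0$.

**Corollary 1** *We have*

$$
p_1f_1^{\max}\le f(\mathbf U_0)\le f(\mathbf U_0^*)\le f^{\max}\le f_1^{\max}. \tag{3}
$$

*Consequently, $f(\mathbf U_0^*)\ge p_1f^{\max}$ and $1-p_1\le ARE(\mathbf U_0^*)\le 1-p_1^2$.*

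*Proof:* The outer inequalities in (3) are Theorem 1 at $\mathbf U_0$ and at a maximizer of $f$. The inner ones hold by definition. Hence $f(\mathbf U_0^*)\ge p_1f_1^{\max}\ge p_1f^{\max}$. Dividing (3) by $M_T$ gives $p_1^2\le 1-ARE(\mathbf U_0^*)\le p_1$. ■

In particular, an error tolerance $\delta\in[0,1]$ is met by any rank $r$ for which $p_1\ge\sqrt{1-\delta}$.

### 3.3 Conditions for Global Maximum

The remaining results compare two subspaces. They use a standard inequality, which follows from the same expansion.

**Lemma 1** *For orthonormal $\mathbf U,\mathbf V\in\mathbb R^{n\times r}$,*

$$
2\operatorname{Tr}(\mathbf V^\top M(\mathbf U)\mathbf V)\le f(\mathbf U)+f(\mathbf V).
$$

*Proof:* Put $\mathbf z_{ti}=\mathbf V^\top\mathbf v_{ti}$, so that $\mathbf U^\top\mathbf X_t\mathbf V=\sum_i\lambda_{ti}\mathbf w_{ti}\mathbf z_{ti}^\top$. By (2), the right side minus the left side equals

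$$
\sum_{t,i,j}\lambda_{ti}\lambda_{tj}\big(\mathbf w_{ti}^\top\mathbf w_{tj}-\mathbf z_{ti}^\top\mathbf z_{tj}\big)^2\ge0. \qquad\blacksquare
$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M(\mathbb I_n)$, and set $\mu_{n+1}=0$.

**Theorem 2** *(i) $\operatorname{rank}M(\mathbf U_0)\le r$ if and only if $f(\mathbf U_0)=f_1^{\max}$. In this case, $\mathbf U_0$ and $\mathbf U_0^*$ are global maximizers of $f$.*

*(ii) If $\mu_r>\mu_{r+1}$, then $\operatorname{rank}M(\mathbf U_0)=r$ if and only if $f(\mathbf U_0^*)=f_1^{\max}$.*

*Proof:* (i) If the rank is at most $r$, choose an orthonormal $\mathbf V\in\mathbb R^{n\times r}$ whose span contains the range of $M(\mathbf U_0)$. Then $\operatorname{Tr}(\mathbf V^\top M(\mathbf U_0)\mathbf V)=\operatorname{Tr}M(\mathbf U_0)=f_1^{\max}$, and Lemma 1 gives $2f_1^{\max}\le f(\mathbf U_0)+f(\mathbf V)$. Neither summand exceeds $f_1^{\max}$, so both equal it. Global optimality follows from (3).

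Conversely, suppose $f(\mathbf U_0)=f_1^{\max}$, and put $\mathbf P=\mathbf U_0\mathbf U_0^\top$. By Pythagoras,

$$
0=f_1(\mathbf U_0)-f(\mathbf U_0)=\sum_t\|\mathbf P\mathbf X_t-\mathbf P\mathbf X_t\mathbf P\|^2 .
$$

Each $\mathbf P\mathbf X_t$ is therefore symmetric, so $\mathbf P$ commutes with $\mathbf X_t$ and $M(\mathbf U_0)=M(\mathbb I_n)\mathbf P$. The rank of this matrix is the number of nonzero values among $\mu_1,\dots,\mu_r$.

(ii) If the rank is $r$, apply (i). If $f(\mathbf U_0^*)=f_1^{\max}$, then $\mathbf U_0^*$ maximizes $f_1$ by Theorem 1. The eigenvalue gap forces it to have the same span as $\mathbf U_0$. Thus $f(\mathbf U_0)=f_1^{\max}$, and the rank computed above is $r$ because $\mu_r>0$. ■

Theorem 3 of [6] states (ii) without the gap, but that version fails for tied eigenvalues. Take $r=1$, $\mathbf X_1=\operatorname{diag}(1,0)$, and $\mathbf X_2=\operatorname{diag}(0,1)$. Since $M(\mathbb I_2)=\mathbb I_2$, we may choose $\mathbf U_0=(2,1)^\top/\sqrt5$. Then $M(\mathbf U_0)=\operatorname{diag}(4/5,1/5)$ has rank 2. Yet the iterative EVD algorithm of Section 4 moves to $(1,0)^\top$ and stays there, attaining $f=1=f_1^{\max}$.

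### 3.4 Connections to Related Work

Theorem 1, Corollary 1, the rank criterion, and the results of Section 4 are due to Wang, Banerjee, and Boley [6]. The initialization $\mathbf U_0$ is the one used in the higher-order SVD [2] and in 2DSVD [3]. Yoshikawa and Kawano [9] extend the bounds to tensor data.

The lower bound in Theorem 1 and Lemma 1 both follow from the matrix Cauchy–Schwarz inequality $\|\mathbf A\mathbf B^\top\|^2\le\|\mathbf A^\top\mathbf A\|\,\|\mathbf B^\top\mathbf B\|$ [1, Chapter IX], which is in effect the route taken in [6]. Our Lemma 1 is that argument in coordinates. Our proof of Theorem 1 is different: it discards all interactions between distinct eigenvectors, leaving only a scalar variance. The proof of Theorem 2 dispenses with the preliminary results on ranks and column spaces in [6] (Lemma 5 and Theorem 2 there).

The closest technique comes from quantum information. Let $\boldsymbol\rho=\bigoplus_t\mathbf X_t^2/M_T$ and $\mathbf H=\bigoplus_t\mathbf U\mathbf U^\top$. The Wigner–Yanase skew information [7] of $\mathbf H$ in the state $\boldsymbol\rho$ is $(f_1-f)/M_T$, and its variance is $f_1/M_T-(f_1/M_T)^2$. Theorem 1 is thus an instance of the known fact that skew information lies between zero and the variance.

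Eigenbasis expansions are standard in that subject; see, for example, [5]. Yamashita, Mayumi, and Kimura [8] obtain sharper inequalities that separate out a classical part of the variance, which corresponds to the slack in our step (b). We claim no novelty for these devices. Our contribution is their direct use for CCA, where one need not form a state, center an observable, or introduce commutators.

## 4 Algorithm

We now verify that neither update of [6] decreases $f$, so that Corollary 1 applies to both. In each theorem below, equality holds throughout when $\mathbf U_k$ and $\mathbf U_{k+1}$ have the same span, since the outer terms then agree.

**Iterative EVD:** Here $\mathbf U_{k+1}$ consists of $r$ orthonormal leading eigenvectors of $M(\mathbf U_k)$.

**Theorem 3** *With $h=\operatorname{Tr}(\mathbf U_{k+1}^\top M(\mathbf U_k)\mathbf U_{k+1})$, we have $f(\mathbf U_k)\le h\le f(\mathbf U_{k+1})$.*

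*Proof:* The choice of $\mathbf U_{k+1}$ gives $h\ge f(\mathbf U_k)$. Lemma 1 then gives $f(\mathbf U_{k+1})\ge 2h-f(\mathbf U_k)\ge h$. ■

**Auxiliary function:** Put $\mathbf Y_t=\mathbf U_k^\top\mathbf X_t\mathbf U_k$ and $\mathbf G=\sum_t\mathbf Y_t\mathbf U_k^\top\mathbf X_t$. Given a thin singular value decomposition $\mathbf G=\mathbf L\mathbf D\mathbf R^\top$ with $\mathbf D$ of size $r\times r$, the update is $\mathbf U_{k+1}=\mathbf R\mathbf L^\top$. We follow the outline in [6], replacing the Kronecker products by the expansion of two squares.

**Theorem 4** *With $\mathbf Z_t=\mathbf U_{k+1}^\top\mathbf X_t\mathbf U_{k+1}$ and $g=\sum_t\operatorname{Tr}(\mathbf Y_t\mathbf Z_t)$, we have $f(\mathbf U_k)\le g\le f(\mathbf U_{k+1})$.*

*Proof:* The diagonal entries of $\mathbf R^\top\mathbf U_k\mathbf L$ are inner products of unit vectors. Hence

$$
f(\mathbf U_k)=\operatorname{Tr}(\mathbf G\mathbf U_k)\le\operatorname{Tr}\mathbf D=\operatorname{Tr}(\mathbf G\mathbf U_{k+1}).
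$$

With $\mathbf E=\mathbf U_{k+1}-\mathbf U_k$, it follows that

$$
0\overset{(a)}{\le}\sum_t\operatorname{Tr}(\mathbf Y_t\mathbf E^\top\mathbf X_t\mathbf E)=g-2\operatorname{Tr}(\mathbf G\mathbf U_{k+1})+f(\mathbf U_k)\le g-f(\mathbf U_k),
$$

where (a) holds because $\mathbf Y_t$ is a nonnegative combination of matrices $\mathbf w\mathbf w^\top$, and $(\mathbf E\mathbf w)^\top\mathbf X_t(\mathbf E\mathbf w)\ge0$. Finally,

$$
0\le\sum_t\|\mathbf Z_t-\mathbf Y_t\|^2=f(\mathbf U_{k+1})-2g+f(\mathbf U_k)\le f(\mathbf U_{k+1})-g. \qquad\blacksquare
$$

## 5 Conclusions

We have proved the CCA bounds in full generality by keeping the diagonal terms of a nonnegative sum and using the nonnegativity of a variance. The original proof was not long, and the gain lies mainly in removing its auxiliary constructions. The scalar argument also displays the equality case and explains the square in the error bound $1-p_1^2$: an eigencomponent retains the fraction $\cos^2\theta$ of its energy under a one-sided projection, and $\cos^4\theta$ under a two-sided one.
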